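# The Price of an Exact Test for Three-Variable Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypothesis that one of three variables is independent of the other two is usually rejected when three separate tests all reject at level $\alpha$. This rule can be very conservative. We ask at what level it can be enlarged to an *exact* test, one whose Type I error is the same under every null distribution at the given sample size. We determine the worst-case answer over all test statistics. For $n$ i.i.d. observations it is $2\alpha$, even if one further observation is available. With two further observations it falls, as $n\to\infty$, to $\alpha+\sigma^3$, where $3\sigma^2(1-\sigma)=\alpha$, so that 5% becomes 5.27%. It approaches $\alpha$ when the further observations greatly outnumber $n$. For stationary processes, with no mixing assumption, every level above $2\alpha$ is attainable from $O(n)$ observations, and no level below $2\alpha$ is attainable from any number.

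## 1 INTRODUCTION

Nonparametric tests of three-variable interaction have a composite null hypothesis: at least one variable is independent of the remaining pair. Sejdinovic et al. (2013) test its three components with the kernel Lancaster statistic and combine the results by the Holm–Bonferroni method. Rubenstein et al. (2016), who extend that test to random processes, point out that it suffices to run each component at level $\alpha$. Their "simple correction" is an instance of the intersection–union principle (Berger, 1982), and it is also used in later tests of higher-order interaction (Liu et al., 2023).

The simple correction can still leave almost all of its level unused. Section 4.1 gives a null distribution under which the Type I error of the permutation Lancaster test tends to zero. Such a test also has power far below $\alpha$ against nearby alternatives. It is therefore natural to ask whether its rejection region can be enlarged until the Type I error is *constant* over the null. Tests with this property are classically called similar. Exact tests are easy to build by splitting the sample and adding three randomised p-values modulo one. The difficulty is to keep every rejection of a given test.

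The closest earlier work concerns mediation. For two independent normal statistics and integer $1/\alpha$, Miles and Chambaz (2021) and van Garderen and van Giersbergen (2021) give a similar test containing the intersection–union test, in the tradition of Berger (1989). Outside the normal model these constructions are asymptotic. In our problem the component statistics are arbitrary and dependent, and the null is nonparametric. We know of no previous finite-sample result in this setting.

We show that an enlargement always exists for $\alpha<1/7$, that it may require a higher level, and how much higher. For i.i.d. data the problem reduces to completing a fractional array on the multiplication table of a group. Its two-hypothesis counterpart corresponds to a theorem of Csaba (2007) on regular subgraphs of bipartite graphs. With three hypotheses the structure of the group matters, and we use the quasirandomness of alternating groups (Gowers, 2008).

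**OUTLINE:** Section 2 states the problem and the main results. Section 3 presents the inequality behind the upper bounds. Section 4 gives examples, which prove the lower bounds. Section 5 discusses limitations, and Section 6 proves the upper bounds. Three auxiliary lemmas are proved in the Supplementary material.

## 2 EXACT INTERACTION TESTS

### 2.1 NOTATION

The observations $(X_t,Y_t,Z_t)$ have real coordinates, although our upper bounds hold on arbitrary measurable spaces. Number the three variables $1,2,3$. Let $\mathcal H_i$ state that the $i$th sequence is independent of the pair formed by the other two, and let $\mathcal H_0=\mathcal H_1\vee\mathcal H_2\vee\mathcal H_3$. We consider two models: all i.i.d. sequences, and all stationary sequences.

A *test* is a measurable $[0,1]$-valued function of finitely many observations, read as a rejection probability. It has *level* $\alpha$ if its mean is at most $\alpha$ under every null law in the model. It is *exact at level* $\beta$ if its mean equals $\beta$ under every such law. We say that $\phi$ *contains* $\psi$ if $\phi\ge\psi$ everywhere. Mixing an exact test with the constant $1$ raises its level to any desired value and preserves containment.

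For a group $G$, let $\Gamma_i(G)\le G^3$ consist of the triples whose two coordinates other than the $i$th are equal. The group $S_m^3$ acts on samples $\omega=(x,y,z)$ of size $m$ by
$$\omega\tau=(x\circ a,\;y\circ b,\;z\circ c),\qquad \tau=(a,b,c).$$
For $G\le S_m$, let $A_i^G\phi(\omega)$ be the mean of $\phi(\omega\tau)$ over $\tau\in\Gamma_i(G)$. An i.i.d. law satisfying $\mathcal H_i$ is invariant under $\Gamma_i(S_m)$.

Similarly, $v\in\mathbb Z^3$ acts on paths by the map $T^v$ that shifts the three sequences separately. A stationary law satisfying $\mathcal H_i$ is invariant under $\Gamma_i(\mathbb Z)$. We write $F_+$ and $F_-$ for positive and negative parts.

### 2.2 THE SIMPLE CORRECTION

**Definition 1.** A test $\psi$ on $n$ observations is a *permutation test of level* $\alpha$ if, for every sample and every $i$, its mean over the $n!$ reorderings of the $i$th string is at most $\alpha$.

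Choose any three statistics, compute their permutation p-values, and reject if all three are at most $\alpha$. The result satisfies Definition 1. This covers the Lancaster and 3-way HSIC statistics with any kernels.

**Definition 2.** The *price* $c_\alpha(n,k)$ is the infimum of the $\beta$ such that every permutation test of level $\alpha$ on the first $n$ observations is contained in a test on $n+k$ observations that is exact at level $\beta$ in the i.i.d. model.

The price is nonincreasing in $k$. The constant test shows that it is at least $\alpha$.

### 2.3 MAIN RESULTS

For $0<\alpha\le1/5$, let $\sigma\in(0,1/3)$ solve $3\sigma^2(1-\sigma)=\alpha$, and put
$$g(\alpha)=\alpha+\sigma^3=\alpha+(\alpha/3)^{3/2}+O(\alpha^2).$$
Thus if $\alpha$ is the chance of exactly two heads in three tosses of a $\sigma$-coin, then $g(\alpha)$ is the chance of at least two.

**Theorem 1.** *Let $0<\alpha<1/7$ and $n\ge2$.*

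*(a) $c_\alpha(n,0)=c_\alpha(n,1)=2\alpha$.*

*(b) If $\alpha+n^{-1/2}\le1/5$, then $c_\alpha(n,2)\le g(\alpha+n^{-1/2})$. If $2\le k_n=o(n)$, then $c_\alpha(n,k_n)\to g(\alpha)$.*

*(c) If $n+k\ge Rn$ for an integer $R\ge196$, then $c_\alpha(n,k)\le\alpha+6/\sqrt R$.*

**Theorem 2.** *Consider the stationary model, and let $0<\alpha<1/7$.*

*(a) For $2\alpha<\beta\le1$ there is a constant $C=C(\alpha,\beta)$ such that, for all $n$, every test of level $\alpha$ on the times $1,\dots,n$ is contained in a test on the times $|t|\le Cn$ that is exact at level $\beta$.*

*(b) There are a test of level $\alpha$ on two observations and a stationary alternative against which it has power $2\alpha$, while every test that is exact at level $\beta$, on any number of observations, has power $\beta$.*

*Proof.* The upper bounds are proved in Section 6 and the lower bounds in Section 4. ∎

Numerically, $g(0.01)\approx0.01021$, $g(0.05)\approx0.05269$ and $g(0.10)\approx0.10858$.

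The results can also be read at a fixed level. If $\phi\ge\psi$ is exact at level $\beta$, then $(\alpha/\beta)\phi$ is exact at level $\alpha$ and retains at least the fraction $\alpha/\beta$ of the power of $\psi$ against every alternative. For $\alpha=0.05$, large $n$ and two further i.i.d. observations, this fraction exceeds 94%.

## 3 COMPLETING A TEST

### 3.1 AN INEQUALITY FOR PAIRWISE INDEPENDENT SUMS

By duality, an obstruction to exactness is a sum of three functions, each invariant under the symmetries of one sub-hypothesis. The following lemma controls such sums.

**Lemma 1.** *Let $\mathcal F_1,\mathcal F_2,\mathcal F_3$ be pairwise independent $\sigma$-fields, let $f_i\in L^1(\mathcal F_i)$, and put $F=f_1+f_2+f_3$. Suppose that $0\le\psi\le1$ and $\mathbb E[\psi\mid\mathcal F_i]\le\alpha$ for each $i$.*

*(i) $\mathbb E\psi F_+\le2\alpha\,\mathbb E|F|$.*

*(ii) Suppose also that $\alpha+D^{-1/2}\le1/5$ and that*
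$$\big\|\mathbb E[uv\mid\mathcal F_i]\big\|_2\le D^{-1/2}\|u\|_2\|v\|_2\tag{1}$$
*whenever $\{i,j,l\}=\{1,2,3\}$ and $u\in L^2(\mathcal F_j)$, $v\in L^2(\mathcal F_l)$ have mean zero. Then, with $\beta=g(\alpha+D^{-1/2})$,*
$$\mathbb E\psi F_+-\mathbb EF_-\le\beta\,\mathbb EF.\tag{2}$$

Since $|F|=F+2F_-$, part (i) gives (2) with $\beta=2\alpha$ whenever $\alpha\le1/4$.

### 3.2 GROUPS OF PERMUTATIONS

A finite group $G$ is *$D$-quasirandom* if each of its nontrivial irreducible complex representations has dimension at least $D$. In that case
$$\|u*v\|_2\le D^{-1/2}\|u\|_2\|v\|_2\tag{3}$$
for mean-zero functions $u,v$ on $G$, where norms and convolution use the uniform probability measure (Gowers, 2008; Babai et al., 2008). For $m\ge6$, the alternating group on $m$ letters is $(m-1)$-quasirandom.

**Theorem 3.** *Let $G\le S_m$, and let $\psi$ be a test on $m$ observations with $A_i^G\psi\le\alpha\le1/4$ for each $i$. Then $\psi$ is contained in a test on the same observations that is exact at level $2\alpha$ in the i.i.d. model. If $G$ is $D$-quasirandom and $\alpha+D^{-1/2}\le1/5$, the same holds at level $g(\alpha+D^{-1/2})$.*

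The exact test is the solution of a convex quadratic programme in $|G|^3$ variables. This has polynomial size if the original p-values are computed over a small quasirandom group. For example, for primes $q\ge5$ the group $PSL_2(q)$ acts on $q+1$ points, has fewer than $q^3$ elements, and is $(q-1)/2$-quasirandom.

The lower bounds use a case of the classical notion of Neyman structure (Lehmann and Romano, 2005, Chapter 4).

**Lemma 2.** *A test $\phi$ on $m$ observations is exact at level $\beta$ in the i.i.d. model if and only if $A_i^{S_m}\phi\equiv\beta$ for each $i$.*

### 3.3 TEMPORAL DEPENDENCE

Tests to which Theorem 2 applies can be built from any statistic, by applying the simple correction to three of the shift tests of Harris (2020). Restricting attention to mixing processes does not change the problem.

**Lemma 3.** *If a test has level $\alpha$, or is exact at level $\beta$, over the stationary null laws that are absolutely regular at a geometric rate, then the same holds over all stationary null laws.*

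## 4 EXAMPLES

### 4.1 A VANISHING FALSE POSITIVE RATE

Let $X_t=Y_t$ be i.i.d. fair signs, and let $Z_t$ be independent fair signs. On two-point spaces, the kernel Lancaster statistic is proportional to $(\sum_t\tilde X_t\tilde Y_t\tilde Z_t)^2$, where a tilde denotes subtraction of the sample mean. Here
$$\sum_t\tilde X_t^2\tilde Z_t=-2\bar X\sum_tX_t\tilde Z_t=O_P(1).$$
After a random reordering of $X$, the sum divided by $\sqrt n$ is asymptotically standard normal. The permutation p-value for $\mathcal H_1$ therefore tends to one, and the Type I error of the simple correction tends to zero.

### 4.2 JOINT INTERACTION WITHOUT PAIRWISE INTERACTION

This example proves the lower bound in Theorem 1(b). The test rejects when the data show a three-way effect and no large pairwise effect.

Let all entries be independent fair signs, and put
$$(V_0,V_1,V_2,V_3)=n^{-1/2}\sum_{t\le n}(X_tY_tZ_t,\;Y_tZ_t,\;X_tZ_t,\;X_tY_t).$$
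This vector is asymptotically standard normal. Define $z_p$ by $\mathbb P(|N(0,1)|>z_p)=p$. Let $\sigma$ be as in the definition of $g(\alpha)$, and fix $0<\theta<\alpha/(1-\sigma)^2$. With $M_i$ denoting the mean over reorderings of the $i$th string, set
$$\psi_0=\mathbf 1\{|V_0|>z_\theta\}\prod_{i=1}^3\mathbf 1\{|V_i|\le z_\sigma\},\qquad \psi=\psi_0\prod_{i=1}^3\mathbf 1\{M_i\psi_0\le\alpha\}.$$
Then $\psi$ is a nonrandomised permutation test of level $\alpha$.

We first show that $\mathbb P(\psi\ne\psi_0)\to0$, using the device of Hoeffding (1952). Evaluate $(V_0,V_2,V_3)$ after each of two independent uniform reorderings $\pi,\pi'$ of $X$. Given $X,\pi,\pi'$, the resulting six-vector is a normalised sum of independent, bounded, centred vectors. Its covariance matrix has unit diagonal. Each other entry is either $0$ or $n^{-1}\sum_tX_{\pi(t)}X_{\pi'(t)}=o_P(1)$. So the six-vector is asymptotically standard normal, and computing the first two moments gives
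$$M_1\psi_0\le M_1\mathbf 1\{|V_0|>z_\theta,\ |V_2|\le z_\sigma,\ |V_3|\le z_\sigma\}\xrightarrow{P}\theta(1-\sigma)^2<\alpha.$$
The same holds for $M_2$ and $M_3$, which proves the claim.

Now let $\phi\ge\psi$ be exact at level $\beta$ on $m=n+k_n$ observations. Define $V_i'$ like $V_i$ but from all $m$ observations, so that $V_i'-V_i=o_P(1)$. Let $J$ count the $i\in\{1,2,3\}$ with $|V_i'|>z_\sigma$. Both $V_i'$ and the law of the sample are $\Gamma_i(S_m)$-invariant, so Lemma 2 gives
$$\beta\,\mathbb E(2-J)=\mathbb E\phi(2-J)\ge2\,\mathbb E\psi\mathbf 1\{J=0\}-\mathbb P(J=3).$$
Taking limits,
$$(2-3\sigma)\liminf_n c_\alpha(n,k_n)\ge2\theta(1-\sigma)^3-\sigma^3.$$
As $\theta$ increases to $\alpha/(1-\sigma)^2$, the right side tends to $6\sigma^2-13\sigma^3+6\sigma^4=(2-3\sigma)g(\alpha)$. ∎

### 4.3 PARITY

This example proves the lower bound in Theorem 1(a). It suffices to treat $m=n+1$.

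Suppose each of the three strings of length $n$ consists of distinct elements of $\{1,\dots,m\}$. Append to each its missing element, and let $s_1,s_2,s_3$ be the signs of the resulting permutations. Put $\psi=2\alpha$ if the signs agree, and $\psi=0$ on all other samples. Half of the reorderings of a string change its sign, so $\psi$ satisfies Definition 1.

Let $\phi\ge\psi$ be exact at level $\beta$. Give triples of permutations of $\{1,\dots,m\}$ the uniform law, and put
$$F=1+s_2s_3+s_1s_3+s_1s_2=4\cdot\mathbf 1\{s_1=s_2=s_3\}.\tag{4}$$
Each summand is invariant under some $\Gamma_i(S_m)$. Lemma 2 gives $\beta=\mathbb E\phi F\ge\mathbb E\psi F=2\alpha$. ∎

### 4.4 A SHARED PHASE

This example proves Theorem 2(b). Put $\psi=2\alpha$ if $(X_1,X_2)$, $(Y_1,Y_2)$ and $(Z_1,Z_2)$ all equal $(0,1)$ or all equal $(1,0)$, and $\psi=0$ otherwise. A stationary sequence shows each of these patterns with probability at most $1/2$. Conditioning on the other two sequences shows that $\psi$ has level $\alpha$ under each $\mathcal H_i$.

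Let $P$ be the law under which $X=Y=Z$ is the alternating binary sequence with a uniform random phase. Then $\mathbb E_P\psi=2\alpha$. Identity (4), applied to the three phases, says that the Lancaster interaction of $P$ vanishes:
$$P=P_XP_{YZ}+P_YP_{XZ}+P_ZP_{XY}-2P_XP_YP_Z.$$
The four laws on the right are stationary nulls. A test that is exact at level $\beta$ therefore has power $3\beta-2\beta=\beta$ at $P$. ∎

## 5 DISCUSSION AND FUTURE RESEARCH

The factor two in both models comes from identity (4), which says that three copies of a fair coin have no Lancaster interaction. For i.i.d. data the coin is the parity of a permutation, which a test cannot see once two observations are withheld from it. For a process the coin can be a phase, which further observations do not hide.

Our prices are worst cases, and a particular statistic may cost less. The exact tests are in general randomised. They may also reject on samples that carry little evidence, a feature of similar tests criticised by Perlman and Wu (1999).

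Theorem 2 concerns independence of whole processes, which is stronger than the single-time independence tested by Rubenstein et al. (2016). It requires finite-sample validity, so it does not apply directly to a wild bootstrap threshold. Its constant $C$ comes from a compactness argument and is not explicit.

We have not determined the i.i.d. price when $k/n$ has a finite positive limit, or the price for four or more variables.

## 6 PROOFS

### Proof of Lemma 1

*A common quantile.* Adjoin an independent uniform variable to each $\mathcal F_i$. This preserves the hypotheses, including (1), because averaging out the new variables does not increase $L^2$ norms. We may then write $f_i=q_i(U_i)$, with $q_i$ nondecreasing and $U_i$ uniform and $\mathcal F_i$-measurable. Let $s$ be the supremum of the $t\in(0,1)$ with $\sum_iq_i(t)<0$, or $s=0$ if there are none.

If $0<s<1$, then $\sum_i q_i(s-)\le0\le\sum_i q_i(s+)$, so there are $c_i\in[q_i(s-),q_i(s+)]$ with sum zero. If $s=0$ we can instead take $c_i\le q_i(0+)$ with sum zero, and if $s=1$ we can take $c_i\ge q_i(1-)$.

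Replace $f_i$ by $f_i-c_i$, which leaves $F$ unchanged. Now $f_i\le0$ on $B_i=\{U_i\le s\}$ and $f_i\ge0$ off $B_i$.

Suppose that a bounded variable $\chi$ and a number $a$ satisfy, for each $i$,
$$\mathbb E[\chi\mid\mathcal F_i]\ge a\ \text{ on }B_i,\qquad \mathbb E[\chi\mid\mathcal F_i]\le a-\alpha\ \text{ off }B_i.\tag{5}$$
Since $F_+\le\sum_i(f_i)_+$, it follows that
$$\mathbb E\psi F_++\mathbb E\chi F\le\sum_i\big[\alpha\,\mathbb E(f_i)_++(a-\alpha)\mathbb E(f_i)_+-a\,\mathbb E(f_i)_-\big]=a\,\mathbb EF.\tag{6}$$

Let $J$ be the number of the $B_i$ that occur, and let $w_i=\mathbb P(B_j\cap B_l\mid\mathcal F_i)$. By pairwise independence, given $\mathcal F_i$, the number of the other two events that occur is $0$, $1$ or $2$ with probabilities
$$1-2s+w_i,\qquad 2(s-w_i),\qquad w_i.\tag{7}$$

*Part (i).* Take $\chi=\alpha(J+1-2s)$ if $s\le1/2$, and $\chi=(\alpha/s)(J-1)_+$ otherwise. In both cases $0\le\chi\le4\alpha$, and (5) holds with $a=2\alpha$; the second case uses $w_i\le s$. By (6),
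$$\mathbb E\psi F_+\le2\alpha\,\mathbb EF+4\alpha\,\mathbb EF_-=2\alpha\,\mathbb E|F|.$$

*Part (ii).* The left side of (2) is at most $\mathbb EF$, so we may assume $\mathbb EF>0$. Put $\gamma=\alpha+D^{-1/2}$ and write $\gamma=3\sigma^2(1-\sigma)$ with $\sigma<1/3$. By (6), it suffices to satisfy (5) with a $[0,1]$-valued variable and some $a\le g(\gamma)$.

We first choose $\chi=\chi_J$, with $\chi_0=0$, as if the $B_i$ were mutually independent. Its conditional means on and off $B_i$ would then be
$$a=\chi_1(1-s)^2+2\chi_2s(1-s)+\chi_3s^2,\qquad b=2\chi_1s(1-s)+\chi_2s^2.$$
We arrange that $a-b=\gamma$ and $b\le\sigma^3$.

1. If $\gamma\le s^2$, take $(\chi_1,\chi_2,\chi_3)=(0,0,\gamma/s^2)$. Then $b=0$.

2. If $s^2<\gamma\le2s(1-s)$, take $(0,t,1)$ with $t=\frac{\gamma-s^2}{s(2-3s)}\in(0,1]$. Then $b=\frac{s(\gamma-s^2)}{2-3s}$. The bound $b\le\sigma^3$ is equivalent to $3\sigma^2s\le s^3+2\sigma^3$, which is the arithmetic–geometric mean inequality.

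3. Otherwise $s^2<\gamma$ and $2s(1-s)<\gamma$, so $s<1/5$. Take $(t,1,1)$ with $t=\frac{\gamma-2s(1-s)}{(1-s)(1-3s)}$. Here $0<t\le1/2$, because $\gamma+s^2/2\le1/2$. Then $b=\frac{2\gamma s-3s^2+s^3}{1-3s}$, and $b\le\sigma^3$ is equivalent to
$$3\sigma^2(2-\sigma)s-(3-s)s^2\le\sigma^3.$$
Since $3-s\ge8/3$, the left side is at most $\frac{27}{32}\sigma^4(2-\sigma)^2$. This is at most $\sigma^3$, because $\sigma(2-\sigma)^2\le32/27$.

In all three cases,
$$a\le g(\gamma)<\tfrac15+\tfrac1{27}<\tfrac14,\qquad \chi_2\ge2\chi_1,\qquad|\chi_1-2\chi_2+\chi_3|\le1.$$

We now correct for the difference between $w_i$ and $s^2$. We have
$$w_i-s^2=\mathbb E[(\mathbf 1_{B_j}-s)(\mathbf 1_{B_l}-s)\mid\mathcal F_i].$$
This has mean zero and, by (1), $L^2$ norm at most $D^{-1/2}/4$. Its positive and negative parts therefore each have mean at most $\varepsilon=D^{-1/2}/8$.

For each $i$, on the event that $B_i$ alone fails, multiply $\chi$ by $\min(1,s^2/w_i)$, read as $1$ if $w_i=0$. Call the result $\chi'$. The mass removed for each $i$ is at most $\mathbb E(w_i-s^2)_+\le\varepsilon$. Off $B_i$, (7) and $\chi_2\ge2\chi_1$ give
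$$\mathbb E[\chi'\mid\mathcal F_i]=2\chi_1(s-w_i)+\chi_2\min(w_i,s^2)\le b.$$
On $B_i$, (7) gives $\mathbb E[\chi\mid\mathcal F_i]=a+(\chi_1-2\chi_2+\chi_3)(w_i-s^2)$. Only the removals for $j$ and $l$ affect $B_i$. Hence the shortfall $d_i=\mathbf 1_{B_i}(a-\mathbb E[\chi'\mid\mathcal F_i])_+$ has mean at most $3\varepsilon$.

Finally, put
$$\chi''=\chi'+\tfrac43(1-\chi')\max_id_i\in[0,1].$$
Where $d_i>0$ we have $\mathbb E[1-\chi'\mid\mathcal F_i]\ge3/4$. Thus $\mathbb E[\chi''\mid\mathcal F_i]\ge a$ on $B_i$. Off $B_i$ we have $d_i=0$, and pairwise independence gives
$$\mathbb E[\chi''\mid\mathcal F_i]\le b+\tfrac43(\mathbb Ed_j+\mathbb Ed_l)\le b+8\varepsilon=a-\alpha.$$
So $\chi''$ satisfies (5). ∎

### Proof of Theorem 3

Fix a sample $\omega$. Give $G^3$ the uniform law and put $\Psi(\tau)=\psi(\omega\tau)$. Let $\mathcal F_i$ be generated by the cosets $\tau\Gamma_i(G)$, so that $\mathbb E[\Psi\mid\mathcal F_i](\tau)=A_i^G\psi(\omega\tau)\le\alpha$.

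The three cosets containing $(a,b,c)$ are labelled by $bc^{-1}$, $ca^{-1}$ and $ab^{-1}$. These labels are uniform and pairwise independent, and their product is the identity. The conditional expectation in (1) is therefore a convolution, evaluated at the inverse of the $i$th label. So (1) follows from (3) when $G$ is $D$-quasirandom. By Lemma 1, inequality (2) holds for either of the stated levels $\beta$.

We claim that some $\Phi$ on $G^3$ satisfies
$$\Psi\le\Phi\le1,\qquad\mathbb E[\Phi\mid\mathcal F_i]=\beta\quad(i=1,2,3).\tag{8}$$
The triples of conditional means of functions between $\Psi$ and $1$ form a compact convex set. If this set missed $(\beta,\beta,\beta)$, separation would give $\mathcal F_i$-measurable $f_i$, with sum $F$, such that $\mathbb E\Phi F>\beta\,\mathbb EF$ for all such functions $\Phi$. Taking $\Phi=\Psi$ where $F\ge0$ and $\Phi=1$ elsewhere would contradict (2).

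Let $\Phi_\omega$ be the unique solution of (8) with least Euclidean norm, and let $\phi(\omega)$ be its value at the identity. This is a semialgebraic function of the table $\Psi$, so it is measurable. Left translation preserves each $\mathcal F_i$, so uniqueness gives $\phi(\omega\tau)=\Phi_\omega(\tau)$. Hence $\psi\le\phi\le1$ and $A_i^G\phi\equiv\beta$. Under $\mathcal H_i$ we conclude that $\mathbb E\phi=\mathbb EA_i^G\phi=\beta$. ∎

### Proof of the upper bounds in Theorem 1

The group $\Gamma_i(G)$ contains the reorderings by $G$ of the $i$th string alone. To verify $A_i^G\psi\le\alpha$, it therefore suffices to bound the mean over these reorderings for every sample.

*(a)* Apply Theorem 3 with $G=S_n$.

*(b)* Let $m=n+2$. Splitting $S_m$ into cosets of $S_n$ shows that the mean of $\psi$ over all reorderings of one string of length $m$ is at most $\alpha$. Exchanging the last two entries of that string does not change $\psi$, so the mean over even reorderings is the same. Apply Theorem 3 to the alternating group with $D=n$.

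*(c)* We may take $m=Rn$. Write $A_i=A_i^{S_m}$, and let $A_0$ be the mean over $S_m^3$. Then $A_iA_j=A_0$ for $i\ne j$. Consequently
$$\Pi=A_1+A_2+A_3-2A_0$$
satisfies $A_i\Pi=A_i$. The operator $I-\Pi$ is the sample counterpart of the Lancaster interaction.

Put $\kappa=6/\sqrt R$ and $\beta=\alpha+\kappa$, so that $\beta+\kappa\le1$. Let $p$ be the mean of $\psi$ over the $R$ consecutive blocks of length $n$. Define
$$w=\frac{\beta-\min(p,\alpha)}{1-\min(p,\alpha)}\in[\kappa,\beta],\qquad\phi_0=\psi+(1-\psi)w,$$
where $\psi$ reads the first block. Since $\Gamma_i(S_m)$ contains the permutations of whole blocks,
$$A_i\phi_0=A_i[p+(1-p)w]=\beta+A_i[(p-\alpha)_+(1-w)].$$
This group also contains the separate reorderings of the $i$th string within each block. Under these, $p$ is a mean of $R$ independent $[0,1]$-valued variables, each with expectation at most $\alpha$. Hence
$$0\le A_i\phi_0-\beta\le\frac1{2\sqrt R},$$
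and the same bounds hold for $A_0$.

On bounded measurable functions, the map $u\mapsto\Pi(\beta-\phi_0+\psi u)$ is a contraction in the supremum norm, with constant $5\alpha<5/7$. Its fixed point satisfies
$$\|u\|_\infty\le\frac72\cdot\frac3{2\sqrt R}<\kappa.$$
Thus $\phi=\psi+(1-\psi)(w+u)$ lies between $\psi$ and $1$. Applying $A_i$ to the fixed point equation gives $A_i\phi\equiv\beta$. ∎

### Proof of Theorem 2(a)

We first solve an approximate problem on a space that does not depend on $n$. We then transfer the solution to the process and remove the error.

By lowering $\beta$ if necessary, assume that $\beta=2(\alpha+3\kappa)$ with $\kappa>0$ and $\alpha+3\kappa<1/7$. For $t\in[0,1]$ put
$$\operatorname{lo}(t)=t+\kappa(1-t),\qquad\operatorname{hi}(t)=1-\kappa(1-t).$$
Let $\eta=\kappa^2$, and fix an integer $r\ge2/\kappa$ with $3re^{-r\kappa^2/2}\le\eta$.

Let $\Lambda=\mathbb Z^{2r}$ have basis $a_1,b_1,\dots,a_r,b_r$. Let $e_{ij}\in\Gamma_i(\Lambda)$ have $a_j$ in position $i$ and $b_j$ in the other two positions. The group $\Lambda^3$ acts by translation on the compact space
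$$K=\Big\{\xi\in[0,1]^{\Lambda^3}:\ \frac1r\sum_{j=1}^r\xi(v+e_{ij})\le\alpha+2\kappa\ \text{ for all }v\text{ and }i\Big\}.$$

**Lemma 4.** *There is a continuous function $\Phi$ on $K$, depending on finitely many coordinates, such that*
$$\operatorname{lo}(\xi(0))-\eta\le\Phi(\xi)\le\operatorname{hi}(\xi(0))+\eta,$$
*and $\int\Phi\,d\rho=\beta$ for every probability measure $\rho$ on $K$ that is invariant under some $\Gamma_i(\Lambda)$.*

This is deduced from Lemma 1(i) in Supplementary material A.3. The function $\Phi$ depends only on $\alpha$ and $\beta$.

*Step 1: a pathwise bound.* Let $\psi$ be the given test, and put $L=\lceil2n/\kappa\rceil$. Let $Q_i$ consist of the elements of $\Gamma_i(\mathbb Z)$ with coordinates in $\{0,\dots,L-1\}$. We claim that for every path $\omega$,
$$\frac1{|Q_i|}\sum_{v\in Q_i}\psi(T^v\omega)\le\alpha+\kappa.\tag{9}$$
Let $\omega'$ be the $L$-periodic path agreeing with $\omega$ at times $1,\dots,L$. For $v$ uniform on $Q_i$, the process $T^v\omega'$ is stationary and satisfies $\mathcal H_i$. Hence $\psi(T^v\omega')$ has mean at most $\alpha$. It differs from $\psi(T^v\omega)$ with probability at most $2n/L\le\kappa$, which proves (9).

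*Step 2: transfer.* Let $h:\Lambda\to\mathbb Z$ be the random homomorphism sending the basis vectors to independent uniform elements of $\{0,\dots,L-1\}$. Extend it coordinatewise to $\Lambda^3$. For fixed $i$, the vectors $v_{ij}=h(e_{ij})$ are independent and uniform on $Q_i$. Put $\psi^h(\omega)=\psi(\omega)$ if
$$\frac1r\sum_{j=1}^r\psi(T^{v_{ij}-v_{il}}\omega)\le\alpha+2\kappa\quad\text{for all }i\le3,\ l\le r,\tag{10}$$
and $\psi^h(\omega)=0$ otherwise.

Given $v_{il}$, the terms in (10) are independent. By (9), their average has expectation at most $\alpha+\kappa+1/r$. Hoeffding's inequality and a union bound show that (10) fails with probability at most $\eta$. Thus $\psi-\eta\le\mathbb E_h\psi^h\le\psi$ everywhere.

For every $\omega$ we also have $r^{-1}\sum_j\psi^h(T^{v_{ij}}\omega)\le\alpha+2\kappa$. Indeed, if the $l$th term is nonzero, this follows from (10) at the path $T^{v_{il}}\omega$. So the array $\xi^h_\omega(v)=\psi^h(T^{h(v)}\omega)$ belongs to $K$. For each fixed $h$, its law under $\mathcal H_i$ is $\Gamma_i(\Lambda)$-invariant. Therefore
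$$\phi_1(\omega)=\mathbb E_h\Phi(\xi^h_\omega)$$
has mean $\beta$ under every null law. It depends only on times $|t|\le C'L$, where $C'=C'(\alpha,\beta)$.

The functions $\operatorname{lo}$ and $\operatorname{hi}$ are affine with slopes in $[0,1]$. By truncating $\phi_1$, we can therefore write
$$\phi_1=\phi_0+\delta,\qquad\operatorname{lo}(\psi)\le\phi_0\le\operatorname{hi}(\psi),\qquad|\delta|\le2\eta.$$

*Step 3: removing the error.* We move $\delta$ to paths on which $\psi<1$ without changing any null expectation. The device resembles the weight-shifting gadgets used for fractional graph decompositions (Barber et al., 2017).

Let $v_1,v_2,v_3$ be independent, with $v_i$ uniform on $Q_i$. For $S\subseteq\{1,2,3\}$ put $v_S=\sum_{i\in S}v_i$, and define
$$W_v=\prod_{S\ne\emptyset}(1-\psi\circ T^{v_S}),\qquad\overline W=\mathbb E_vW_v,\qquad f_v=\delta\,W_v/\overline W.$$
By (9), $\overline W\ge1-7(\alpha+\kappa)\ge14\kappa$. Define $\delta'$ by
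$$\mathbb E_v\sum_S(-1)^{|S|}f_v\circ T^{-v_S}=\delta+\delta',$$
noting that the term $S=\emptyset$ equals $\delta$. The left side has mean zero under each $\mathcal H_i$, because the means of the terms for $S$ and $S\cup\{i\}$ cancel whenever $i\notin S$.

For $S\ne\emptyset$ we have $W_v\circ T^{-v_S}\le1-\psi$. Hence
$$|\delta'|\le7\cdot\frac{2\eta}{14\kappa}(1-\psi)=\kappa(1-\psi).$$
It follows that $\phi=\phi_1-(\delta+\delta')=\phi_0-\delta'$ lies between $\psi$ and $1$ and is exact at level $\beta$. It depends only on times $|t|\le C''L$ with $C''=C''(\alpha,\beta)$, and $L\le3n/\kappa$. ∎

## References

L. Babai, N. Nikolov and L. Pyber. Product growth and mixing in finite groups. In *SODA*, 2008.

B. Barber, D. Kühn, A. Lo, R. Montgomery and D. Osthus. Fractional clique decompositions of dense graphs and hypergraphs. *Journal of Combinatorial Theory B*, 127, 2017.

R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24, 1982.

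R. L. Berger. Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *Journal of the American Statistical Association*, 84, 1989.

B. Csaba. Regular spanning subgraphs of bipartite graphs of high minimum degree. arXiv:0708.0202, 2007.

K. J. van Garderen and N. van Giersbergen. A nearly similar powerful test for mediation. arXiv:2012.11342, version of October 2021.

W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17, 2008.

K. D. Harris. A shift test for independence in generic time series. arXiv:2012.06862, 2020.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 1952.

U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, third edition. Springer, 2005.

Z. Liu, R. L. Peach, P. A. M. Mediano and M. Barahona. Interaction measures, partition lattices and kernel tests for high-order interactions. In *NeurIPS*, 2023.

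C. H. Miles and A. Chambaz. Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575, 2021.

M. D. Perlman and L. Wu. The emperor's new tests. *Statistical Science*, 14, 1999.

P. K. Rubenstein, K. P. Chwialkowski and A. Gretton. A kernel test for three-variable interactions with random processes. arXiv:1603.00929, 2016.

D. Sejdinovic, A. Gretton and W. Bergsma. A kernel test for three-variable interactions. In *NIPS*, 2013.

## A SUPPLEMENTARY MATERIAL

### A.1 EXACT TESTS HAVE CONSTANT PERMUTATION MEANS

*Proof of Lemma 2.* Sufficiency follows from invariance. For necessity, take $i=3$ and fix a sample $\omega=(x,y,z)$. For probability vectors $p$ and $q$, the law
$$\Big(\sum_tp_t\delta_{(x_t,y_t)}\Big)\otimes\Big(\sum_tq_t\delta_{z_t}\Big)$$
satisfies $\mathcal H_3$. The mean of $\phi$ over $m$ independent draws from it is a polynomial, homogeneous of degree $m$ in each of $p$ and $q$. By exactness, this polynomial equals $\beta(\sum_t p_t)^m(\sum_t q_t)^m$. Comparing coefficients of $p_1\cdots p_mq_1\cdots q_m$ gives $A_3^{S_m}\phi(\omega)=\beta$. ∎

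### A.2 MIXING NULL LAWS ARE DENSE

*Proof of Lemma 3.* Take a stationary law satisfying $\mathcal H_3$; the other cases are the same. Cut each gap between consecutive times independently with probability $\epsilon$, and fill the resulting intervals with independent copies of the process $(X,Y)$. Do the same for $Z$, independently.

The new process is stationary and satisfies $\mathcal H_3$. Condition on the cuts in $t$ consecutive gaps. This changes neither the law of the observations before those gaps nor the law of those after them. If both sets of cuts meet those gaps, the two sides are conditionally independent. The absolute regularity coefficient at lag $t$ is therefore at most $2(1-\epsilon)^t$.

On a window of length $m$, the new law is within $2m\epsilon$ of the original in total variation. Let $\epsilon\to0$. ∎

### A.3 APPROXIMATE COMPLETION FOR COMMUTING SHIFTS

*Proof of Lemma 4.* Write $\Gamma_i=\Gamma_i(\Lambda)$, and regard $\operatorname{lo}$ and $\operatorname{hi}$ as functions on $K$ through $\xi(0)$. We use three facts:

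- $\Gamma_i+\Gamma_j=\Lambda^3$ for $i\ne j$.
- $\operatorname{hi}\ge1-\kappa\ge2\beta$.
- Under every $\Gamma_i$-invariant probability measure on $K$, the mean of $\operatorname{lo}$ is at most $\alpha+3\kappa=\beta/2$.

**Claim.** *If each $\nu_i$ is a finite $\Gamma_i$-invariant signed measure on $K$ and $\nu=\nu_1+\nu_2+\nu_3$, then*
$$\int\operatorname{lo}\,d\nu_+\le\beta\,|\nu|(K).\tag{11}$$

We split $K$ into invariant pieces, following the construction of the positive part of a nonsingular action (Krengel, 1985).

Let $\lambda$ be a finite measure obtained by summing all translates of $\sum_i|\nu_i|$ with positive weights. Its translates are equivalent to it. Consider the finite positive $\Gamma_i$-invariant measures that are absolutely continuous with respect to $\lambda$. This family is closed under convergent sums, so it has a member $\mu_i$ with respect to which all its members are absolutely continuous.

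Translates of $\mu_i$ belong to the family, because $\Lambda^3$ is abelian. We may therefore take $K_i=\{d\mu_i/d\lambda>0\}$ to be invariant under all of $\Lambda^3$. The measure $\nu_i$ is concentrated on $K_i$.

On $K_i\cap K_j$, the measures $\mu_i$ and $\mu_j$ are equivalent. By the mean ergodic theorem in $L^1(\mu_j)$, the averages of $\mu_i|_{K_i\cap K_j}$ over growing boxes in $\Gamma_j$ converge in total variation. The density of the limit is the conditional expectation of a positive function, so the limit is equivalent to $\mu_j|_{K_i\cap K_j}$. It is $\Gamma_j$-invariant, and it is $\Gamma_i$-invariant because each average is.

Summing these limits gives a finite $\Lambda^3$-invariant measure $\mu$ equivalent to the restriction of $\lambda$ to $K_0=\bigcup_{i<j}(K_i\cap K_j)$. We now check (11) on each piece.

On $K_i\setminus K_0$ we have $\nu=\nu_i$. The restriction of $\nu_+$ to this set is thus $\Gamma_i$-invariant, and (11) holds there even with $\beta/2$ in place of $\beta$.

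On $K_0$, write $\nu_i=f_i\mu$ with $f_i$ invariant under $\Gamma_i$, and put $F=\sum_if_i$. Decompose $\mu$ into $\Lambda^3$-ergodic probability measures $\rho$. The $f_i$ are integrable under almost every $\rho$.

Let $\mathcal F_i$ be the $\sigma$-field of $\Gamma_i$-invariant sets. For $B\in\mathcal F_i$ and $j\ne i$, the function $\rho(B\mid\mathcal F_j)$ is a limit of $\Gamma_j$-averages of $\mathbf 1_B$. It is therefore invariant under both subgroups, and hence constant. So the $\mathcal F_i$ are pairwise independent under $\rho$.

Conditioning $\rho$ on a set in $\mathcal F_i$ gives a $\Gamma_i$-invariant measure, so $\mathbb E_\rho[\operatorname{lo}\mid\mathcal F_i]\le\beta/2$. Lemma 1(i) now gives $\mathbb E_\rho[\operatorname{lo}\cdot F_+]\le\beta\,\mathbb E_\rho|F|$. Integrating over $\rho$ proves (11) on $K_0$, and with it the claim.

**Construction of $\Phi$.** Let $\mathcal B$ be the set of continuous functions of finitely many coordinates that lie between $\operatorname{lo}$ and $\operatorname{hi}$. Let $\mathcal C_i$ be the linear span of the functions $f-f\circ T^v$, where $f\in C(K)$, $v\in\Gamma_i$ and $T^v$ now denotes translation on $K$. We show that zero lies in the closure of the convex set
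$$\big\{(\Phi_0-\beta+c_i)_{i=1}^3:\ \Phi_0\in\mathcal B,\ c_i\in\mathcal C_i\big\}\subset C(K)^3.$$

If it did not, the Hahn–Banach and Riesz theorems would give signed measures $\nu_i$ strictly separating this set from zero. Each $\nu_i$ must annihilate $\mathcal C_i$, and so is $\Gamma_i$-invariant. Their sum $\nu$ would satisfy
$$\beta\,\nu(K)<\inf_{\Phi_0\in\mathcal B}\int\Phi_0\,d\nu=\int\operatorname{lo}\,d\nu_+-\int\operatorname{hi}\,d\nu_-\le\beta|\nu|(K)-2\beta\,\nu_-(K)=\beta\,\nu(K),$$
a contradiction. To evaluate the infimum, we approximated the indicator of the negative set of $\nu$ in $L^1(|\nu|)$ by continuous $[0,1]$-valued functions of finitely many coordinates.

Choose $\Phi_0\in\mathcal B$ such that $\Phi_0-\beta$ is within $\eta/8$ of each $\mathcal C_i$. The averages of an element of $\mathcal C_i$ over growing boxes in $\Gamma_i$ tend uniformly to zero. So there are box averaging operators $A_i$ with $\|A_i(\Phi_0-\beta)\|_\infty\le\eta/7$. Put
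$$\Phi=\beta+(I-A_1)(I-A_2)(I-A_3)(\Phi_0-\beta).$$
The $A_i$ are commuting contractions. Expanding the product gives $\|\Phi-\Phi_0\|_\infty\le\eta$. Placing the factor $I-A_i$ first shows that $\Phi$ has mean $\beta$ under every $\Gamma_i$-invariant probability measure. ∎
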